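# The Price of Nearly Uniform Inputs in $L_\infty$-recovery: Tight Exponents for Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random functions can be learned with a small worst-case error from polynomially many samples. Dong and Ma proved a bound of $\mathrm{poly}(d,1/\epsilon)^{1/\alpha}$ for Gaussian random fields on the sphere with decay parameter $\alpha$, assuming exactly uniform inputs. This paper determines how far that assumption can be relaxed. The labels remain correct, but the inputs have an unknown density within $1\pm\gamma$ of uniform. We find the optimal exponent of $1/\epsilon$ in high dimension for every $\gamma\le 1/2$. For $\alpha<1$ it rises from $2+2/\alpha$ to $2/\alpha+2/\alpha^2$ through infinitely many phase transitions, and $\gamma=1/\mathrm{poly}(d)$ already forces the larger value. $L_2$-recovery suffers no such loss. For random infinite-width ReLU networks, a perturbation of this size raises the sample complexity at constant error from $\mathrm{poly}(d)$ to at least $\exp(d^{0.99})$.

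## 1 Introduction

A model used for decision making should be accurate at every input, which means that its $L_\infty$-error should be small. In high dimension this is usually impossible with polynomially many samples, because the ground truth may have a spike that no sample hits.

Dong and Ma (2023) showed that randomness removes this obstacle. Let $N_k$ be the dimension of the degree-$k$ spherical harmonics on $\mathbb S^{d-1}$. Suppose that the degree-$k$ component of $f$ has size $N_k^{-\alpha/2}$ and is not spiky, as holds for Gaussian random fields (GRFs). Then $\mathrm{poly}(d,1/\epsilon)^{1/\alpha}$ noisy samples at uniformly random inputs give $L_\infty$-error $\epsilon$.

In bandits and reinforcement learning, the inputs are rarely exactly uniform, and their distribution often depends on the ground truth. One would expect a small deviation to be harmless. A density between $1/2$ and $3/2$ changes $L_2$-errors by a constant factor. In fixed dimension, it does not affect the classical $L_\infty$ rates either (Stone, 1982).

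We show that this expectation fails in high dimension. Suppose the input density is unknown and lies in $[1-\gamma,1+\gamma]$. Define
$$M_0=\epsilon^{-2-2/\alpha},\qquad M_l=(\gamma^{2l}M_0)^{1/\alpha}\ \ (l\ge1),\qquad \bar n=\sup_{m\ge0}\,(M_0M_1\cdots M_m)^{\frac1{m+1}}.\tag{1}$$
Our main result (Theorem 4.1) is that the sample complexity is $\bar n$, up to an arbitrarily small power of $1/\epsilon$. With uniform inputs this is $M_0$. With $\gamma=d^{-100}$ it is essentially $M_0^{1/\alpha}$. Hence no bound of the form $\mathrm{poly}(d,1/\epsilon)^{1/\alpha}$ extends to nearly uniform inputs. The lower bound holds even when $f$ is exactly a GRF and only one value of $f$ is requested.

Our main technique is a family of priors that hide a spike. A slight preference for inputs where a high-degree component of $f$ is negative can cancel a positive spike in the data. This simple construction is exposed by statistics of pairs of samples. We therefore couple $m$ high-degree components in a chain, so that a statistic must link $m+1$ samples to find the sign of the spike. A matching algorithm corrects the bias one link at a time.

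Section 2 reviews related works, and Section 3 collects the tools. Section 4 gives the main theorem and the algorithm. Section 5 gives the lower bounds, including the one for ReLU networks. Complete proofs are in Appendix A.

**Additional notations.** Integrals, densities, inner products of functions and the norms $\|\cdot\|_p$ refer to the uniform probability measure on $\mathbb S^{d-1}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathrm{TV}$ for total variation distance.

## 2 Related Works

**$L_\infty$-recovery in high dimension.** The upper bounds of Dong and Ma (2023) assume uniform inputs, as do those of Chen, Long and Wu (2023) for reproducing kernel Hilbert spaces. Van Doornmalen et al. (2026) obtain tight bounds for low-degree and sparse Boolean polynomials. The lower bounds in these works do not use uncertainty about the input distribution. The case $\gamma=0$ of our theorem is a routine bias–variance calculation. To our knowledge, the dependence on $\gamma$ is new.

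**Higher-order bias correction.** The closest techniques come from functional estimation. Robins and Ritov (1997) showed that unknown selection probabilities can make a simple mean hard to estimate. Robins et al. (2008, 2017) reduce such biases with higher-order influence functions, which are U-statistics built from projection kernels at several resolutions. Our algorithm is a sample-split form of their idea.

**Lower bounds for functionals.** Perturbing a regression function and a sampling weight together is standard (Robins et al., 2009). Models that only assume a nuisance function to be near a known guess are studied by Balakrishnan, Kennedy and Wasserman (2023) and Bonvini et al. (2024). The usual constructions place independent bumps on disjoint cells, which low-degree polynomials in high dimension do not provide. Our construction is global, and it matches the bias corrections of every order. Its chain structure is analogous to $k$-fold Forrelation (Aaronson and Ambainis, 2015; Bansal and Sinha, 2021), although we use no results from that literature.

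## 3 Preliminaries on Spherical Harmonics

Let $\mathbb Y_k$ be the space of degree-$k$ spherical harmonics. Its dimension is $N_k=\frac{2k+d-2}{k+d-2}\binom{k+d-2}{k}$, and $\Pi_k$ denotes the projection onto it. The space $\mathbb Y_{\le k}$ has dimension $D_k=\sum_{j\le k}N_j$ and projection $\Pi_{\le k}$.

Let $\phi_k(x)\in\mathbb R^{N_k}$ list an orthonormal basis of $\mathbb Y_k$, divided by $\sqrt{N_k}$. Let $P_k$ be the Legendre polynomial in dimension $d$, with $P_k(1)=1$. Then
$$\phi_k(x)^\top\phi_k(x')=P_k(x^\top x'),\qquad \int\phi_k\phi_k^\top=\frac{I}{N_k},\qquad\int\phi_k\phi_j^\top=0\ \ (j\ne k).\tag{2}$$
The reproducing kernel of $\mathbb Y_{\le k}$ is $\mathcal K_k(x,x')=\sum_{j\le k}N_jP_j(x^\top x')$, and $\|\mathcal K_k(x,\cdot)\|_2^2=D_k$. Every $h\in\mathbb Y_{\le k}$ satisfies $\|h\|_\infty\le\sqrt{D_k}\|h\|_2$. By Bernstein's inequality on great circles, $h$ is $k\|h\|_\infty$-Lipschitz.

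The isotropic GRF with *spectrum* $(v_k)$ is $f=\sum_k\sqrt{v_k}\,g_k^\top\phi_k$, where the $g_k$ are independent standard Gaussian vectors.

We use the following known results.

**Theorem 3.1** (Beckner, 1992). *For $h\in\mathbb Y_k$ and $q\ge2$, $\|h\|_q\le(q-1)^{k/2}\|h\|_2$.*

**Theorem 3.2** (Vershynin, 2012, Theorem 5.62, applied to $\sqrt{N_k}\phi_k$). *Let $x_1,\dots,x_n$ be independent and uniform, with $2\le n\le N_k$, and let $G_{ij}=P_k(x_i^\top x_j)$. For an absolute constant $C$,*
$$\mathbb E\|G-I\|\le C\Big(\ln n\cdot\mathbb E\max_i\sum_{j\ne i}G_{ij}^2\Big)^{1/2}.$$

**Theorem 3.3** (Bakry–Émery and Herbst; see Bakry, Gentil and Ledoux, 2014, Chapter 5). *Let $\pi$ be a standard Gaussian measure, and let $\tilde\pi\propto e^W\pi$ with $\|\nabla^2W\|\le1/2$ everywhere. Then $\mathrm{KL}(\pi\|\tilde\pi)\le\mathbb E_\pi|\nabla W|^2$. Under $\tilde\pi$, a $1$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-t^2/4}$.*

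## 4 Main Results

Fix $\alpha\in(0,1]$. The first two conditions are those of Dong and Ma, with explicit constants.

**Condition 1.** $\|\Pi_kf\|_2\le10N_k^{-\alpha/2}$ for all $k\ge0$.

**Condition 2.** $\|\Pi_kf\|_\infty\le10d\sqrt{\ln(k+2)}\,\|\Pi_kf\|_2$ for all $k\ge0$.

Let $\mathcal F_\alpha$ be the class of continuous functions satisfying both. For large $d$, the GRF with spectrum $v_k=N_k^{-\alpha}$ lies in $\mathcal F_\alpha$ with probability at least $0.98$ (Dong and Ma, 2023, Lemma 4.3). The third condition replaces exact uniformity.

**Condition 3.** The inputs $x_i$ are i.i.d. from a density $\rho$ with $\|\rho-1\|_\infty\le\gamma$. The labels are $y_i=f(x_i)+\zeta_i$, with independent $\zeta_i\sim\mathcal N(0,1)$.

The learner knows $\gamma$ but not $\rho$. Let $n^\star$ be the least sample size for which some estimator has $\|\hat f-f\|_\infty\le\epsilon$ with probability at least $2/3$, for all $f$ and $\rho$ satisfying Conditions 1–3.

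**Theorem 4.1.** *For every $\alpha,\theta\in(0,1]$ there is a constant $C$ with the following property. If $d\ge C$, $e^{-d/C}\le\epsilon\le d^{-C}$ and $\gamma\in[0,1/2]$, then*
$$\epsilon^{\theta}\,\bar n\ \le\ n^\star\ \le\ \epsilon^{-\theta}\,\bar n .$$

The upper bound is attained by Algorithm 1, run with a slightly smaller target error. The lower bound follows from Theorem 5.1.

> **Algorithm 1: $L_\infty$-recovery by multilevel bias correction**
>
> 1. Let $J$ be the least positive integer with $\gamma^{2J}M_0\le1$, and let $b=\lceil8\bar n\rceil$.
> 2. Let $k_0$ be the largest degree with $D_{k_0}\le\epsilon^{-2/\alpha}$. For $1\le l<J$, let $k_l$ be the largest degree with $D_{k_l}\le M_l$.
> 3. Set $h_J=0$. For $l=J-1,\dots,0$, take $b$ fresh samples and set
> $$h_l=\Pi_{\le k_l}h_{l+1}+\frac1b\sum_{i=1}^b\big(y_i-h_{l+1}(x_i)\big)\,\mathcal K_{k_l}(x_i,\cdot).$$
> 4. Run Step 3 independently $2d^2+1$ times, and return the pointwise median of the functions $h_0$.

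### 4.1 Instantiation of Theorem 4.1

For $\gamma=\epsilon^p$, Eq. (1) gives $\bar n=\epsilon^{-E(p)}$, where
$$E(p)=\sup_{m\ge0}\Big[\Big(2+\frac2\alpha\Big)\frac{m+\alpha}{\alpha(m+1)}-\frac{mp}{\alpha}\Big].$$
When $\alpha<1$, every integer $m$ is optimal on an interval of values of $p$. For $\alpha=1/2$ the exponents are as follows.

| $p$ | $\ge 3/2$ | $[1/2,\,3/2]$ | $[1/4,\,1/2]$ | $\cdots$ | $\to0$ |
|---|---|---|---|---|---|
| $E(p)$ | $6$ | $9-2p$ | $10-4p$ | $\cdots$ | $\to12$ |

In general, the exponent for uniform inputs survives exactly when $p\ge1/\alpha-\alpha$. At the other end, fix $A>0$, let $\gamma=d^{-A}$, and let $\epsilon$ be a large negative power of $d$. Theorem 4.1 then rules out every bound $\mathrm{poly}(d)\,\epsilon^{-E}$ with $E<2/\alpha+2/\alpha^2$.

The loss requires both the $L_\infty$-error and an unknown density. About $M_0$ samples suffice if $\rho$ is known, or if the goal is $L_2$-error $\epsilon$ (Remark A.2).

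### 4.2 Proof Sketch of the Upper Bound

The value of $\Pi_{\le k_0}f$ at a point is a linear functional of norm about $\epsilon^{-1/\alpha}$. We therefore need to estimate unit-norm functionals to accuracy $M_0^{-1/2}$.

Each update multiplies the existing bias by $\gamma$. Level $l$ can thus afford a truncation error of $\gamma^{-l}M_0^{-1/2}$, which requires dimension $M_l$. When $M_l>b$, that level multiplies the variance by about $M_l/b$. The final variance is about $b^{-1}\prod_l\max(1,M_l/b)$, and this is at most $1/M_0$ exactly when $b\ge\bar n$. The full proof is in Appendix A.2.

## 5 Lower Bounds

Both lower bounds use an exact GRF as the ground truth. The density $\rho$ is random and correlated with $f$, and it is fixed before any sample is drawn.

**Lower bounds for Gaussian random fields.**

**Theorem 5.1.** *In the setting of Theorem 4.1, let $f$ be the GRF with spectrum $v_k=N_k^{-\alpha}$, and fix $u\in\mathbb S^{d-1}$. There is a random density $\rho$, with $\|\rho-1\|_\infty\le\gamma$, for which every estimator using at most $\epsilon^\theta\bar n$ samples satisfies*
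$$\Pr\big(|\hat f(u)-f(u)|\le\epsilon\big)\le0.6 .$$

Since $0.98\cdot\frac23>0.6$, this implies the lower bound in Theorem 4.1.

We now describe the densities. Fix $m\ge1$ and put $\tau=\gamma/d^2$. Let $\Sigma$ be the $m\times m$ tridiagonal matrix with $1$ on the diagonal and $-\tau$ next to it. Let $\mu(x)=(\mu_1(x),0,\dots,0)$ with $|\mu_1(x)|\le\tau$.

Let $R_x$ be the density of $\mathcal N(\mu(x),\Sigma)$ with respect to $\mathcal N(0,I_m)$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For a field $z:\mathbb S^{d-1}\to\mathbb R^m$, define
$$\bar R_x(w)=1+\chi\Big(\frac{|w|}{\sqrt d}\Big)\big(R_x(w)-1\big),\qquad Z=\int\bar R_x(z(x))\,dx,\qquad\rho(x)=\frac{\bar R_x(z(x))}{Z}.\tag{3}$$
The function $\ln R_x$ is a quadratic polynomial with coefficients $O_m(\tau)$. Hence $\bar R_x-1$ and its first two derivatives are $O_m(\gamma/d)$ everywhere. In particular, $\|\rho-1\|_\infty\le\gamma$ for large $d$.

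*Proof sketch of Theorem 5.1.* We split off from $f$ a low-degree spike $s$ and a combination $\beta^\top z$ of $m$ high-degree fields. Under (3), the value of $z$ at a sample is nearly $\mathcal N(\mu(x),\Sigma)$. We choose $\mu$ so that $\beta^\top\mu=-s$, which cancels the spike.

We also choose $\beta$ so that only the last coordinate of $\Sigma\beta$ is nonzero. The sign of the spike then enters through field $1$, while the label is correlated only with field $m$. Crossing field $l$ attenuates the signal by about $\sqrt{n/M_l}$. The remaining signal-to-noise ratio is $n^{m+1}/(M_0\cdots M_m)$.

The main difficulty is the factor $Z^{-n}$ in the likelihood, which is not negligible. We choose the parities of the degrees so that $n\ln Z$ is nearly quadratic in the fields. The conditional law of the fields is then nearly Gaussian and can be computed. See Appendices A.3–A.5.

**Lower bounds for random two-layer ReLU networks.** Consider the GRF with covariance $\mathbb E_w[\mathrm{ReLU}(w^\top x)\,\mathrm{ReLU}(w^\top x')]$, where $w$ is uniform on the sphere. This is the infinite-width limit of a random two-layer network, and its $L_\infty$-norm is of constant order. Its spectrum decays only polynomially in $k$, and the loss becomes nearly exponential.

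**Theorem 5.2.** *Let $f$ be this field, and let $d\to\infty$.*

1. *For every fixed $\epsilon>0$, $\mathrm{poly}(d)$ uniform samples suffice for $L_\infty$-error $\epsilon$ with probability $0.9$.*
2. *For every $A>0$ and $\theta\in(0,1)$, there are a constant $\epsilon>0$ and a random density with $\|\rho-1\|_\infty\le d^{-A}$ such that every estimator using at most $\exp(d^{1-\theta})$ samples has $\Pr(\|\hat f-f\|_\infty\le\epsilon)=o(1)$.*

Here the density hides one of the field's own peaks. The proof is in Appendix A.6.

## 6 Conclusion

Randomness of the ground truth lets $L_\infty$-recovery match the exponent $2+2/\alpha$ available for $L_2$-recovery. For $\alpha<1$, this requires the input density to be known to a precision polynomial in $\epsilon$. Eq. (1) gives the cost of knowing it less precisely. We leave two questions open.

1. Theorem 4.1 absorbs powers of $d$ into $\epsilon^{\pm\theta}$. What are the exact powers?
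2. How does the loss disappear as $\ln(1/\epsilon)$ grows past $d$ and the fixed-dimensional theory takes over?

## References

- S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *STOC*, 2015.
- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- S. Balakrishnan, E. Kennedy and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. Preprint, 2023.
- N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. *STOC*, 2021.
- W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS* 89, 1992.
- M. Bonvini, E. Kennedy, O. Dukes and S. Balakrishnan. Doubly-robust inference and optimality in structure-agnostic models with smoothness. Preprint, 2024.
- H. Chen, J. Long and L. Wu. The $L^\infty$ learnability of reproducing kernel Hilbert spaces. arXiv:2306.02833, 2023.
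- K. Dong and T. Ma. Toward $L_\infty$-recovery of nonlinear functions: a polynomial sample complexity bound for Gaussian random fields. *COLT*, 2023.
- J. van Doornmalen, M. Molina, V. Verdugo and J. Verschae. Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319, 2026.
- J. Robins, L. Li, R. Mukherjee, E. Tchetgen Tchetgen and A. van der Vaart. Minimax estimation of a functional on a structured high-dimensional model. *Annals of Statistics* 45, 2017.
- J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 2008.
- J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 1997.
- J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 2009.
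- C. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10, 1982.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

## Appendix A: Missing Proofs

### A.1 Asymptotic Conventions

Let $\Lambda=\ln(1/\epsilon)$. If Theorem 4.1 or 5.1 failed for every $C$, it would fail along a sequence with
$$d\to\infty,\qquad\ln d=o(\Lambda),\qquad\Lambda=o(d).$$
In Appendices A.1–A.5 we work along such a sequence, and we may pass to subsequences.

Write $a\lessapprox b$ if $a\le e^{o(\Lambda)}b$, and $a\approx b$ if this holds in both directions. Thus $\mathrm{poly}(d)\approx1$, and $e^{-\Omega(d)}$ is smaller than every fixed power of $\epsilon$. Note that $M_0\le\bar n\le M_0^{1/\alpha}=e^{O(\Lambda)}$.

**Lemma A.1.** *The following hold uniformly over degrees $k$ with $N_k\le e^{O(\Lambda)}$.*

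- *(a) $k=o(\Lambda)$ and $N_k\approx N_{k+1}\approx D_k$.*
- *(b) $\|h\|_4\lessapprox\|h\|_2$ for $h\in\mathbb Y_{\le k}$.*
- *(c) If $k\ge1$, there is $t_k\approx N_k^{-1/2}$ such that $\{x:|P_k(u^\top x)|>t_k\}$ has measure $e^{-\omega(\Lambda)}$.*
- *(d) Every $f\in\mathcal F_\alpha$ satisfies $\|f\|_\infty\lessapprox1$ and $\|f-\Pi_{\le k}f\|_\infty\lessapprox N_k^{-\alpha/2}$.*

*Proof.* We have $\ln N_k\ge k\ln(1+(d-2)/k)$, and the right side increases with $k$. Since $\Lambda=o(d)$, this forces $k=o(\Lambda)$. Together with $N_k\le N_{k+1}\le dN_k$, this gives (a). Part (b) follows from (a) and Theorem 3.1.

For (c), let $q=\Lambda/k\to\infty$ and $t_k=q^{k/2}e^{\Lambda/\sqrt q}N_k^{-1/2}$. Theorem 3.1 and Markov's inequality bound the measure by $e^{-\Lambda\sqrt q}$.

For (d), fix $\eta\in(0,\alpha/2)$ and an integer $i>2/\eta$. If $d\ge i+2$, then $N_j\ge\binom{j+i}{i}$, so $\sum_j\sqrt{\ln(j+2)}N_j^{-\eta}\le C_\eta$. Conditions 1 and 2 now give
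$$\sum_{j\ge k}\|\Pi_jf\|_\infty\le100\,d\,C_\eta N_k^{\eta-\alpha/2}.$$
Since $\eta$ is arbitrary, (d) follows. ∎

### A.2 Proof of the Upper Bound in Theorem 4.1

Write $\Pi^l=\Pi_{\le k_l}$ and $e_l=f-h_l$. The update has the form
$$h_l=\Pi^lf+\Pi^l\big((\rho-1)e_{l+1}\big)+\Delta_l,\tag{4}$$
where $\Delta_l\in\mathbb Y_{\le k_l}$ has mean zero given the earlier batches. For every deterministic $\psi\in\mathbb Y_{\le k_l}$,
$$\mathbb E\langle\psi,\Delta_l\rangle^2\le\frac1b\,\mathbb E\!\int\rho\,(1+e_{l+1}^2)\,\psi^2,\qquad\mathbb E\|\Delta_l\|_2^2\le\frac{D_{k_l}}b\Big(1+\frac32\mathbb E\|e_{l+1}\|_2^2\Big).\tag{5}$$
By Lemma A.1, $\|f-\Pi^0f\|_\infty\lessapprox\epsilon$. Likewise $\|f-\Pi^lf\|_2\lessapprox M_l^{-\alpha/2}=\gamma^{-l}M_0^{-1/2}$ for $1\le l<J$. Also $J=O(\Lambda)$.

**Step 1: bias.** Eq. (4) gives $\|\mathbb Ee_l\|_2\le\|f-\Pi^lf\|_2+\gamma\|\mathbb Ee_{l+1}\|_2$. Therefore
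$$\gamma\|\mathbb Ee_1\|_2\le\sum_{l=1}^{J-1}\gamma^l\|f-\Pi^lf\|_2+\gamma^J\|f\|_2\lessapprox M_0^{-1/2}.$$
It follows that $\|\mathbb Eh_0-\Pi^0f\|_\infty\lessapprox\sqrt{D_{k_0}/M_0}\le\epsilon$.

**Step 2: size of the iterates.** Let $S_l=\mathbb E\|e_l\|_2^2$ and $V=\max(1,\|f\|_2^2)$. By orthogonality and (5),
$$S_l\le\|f-\Pi^lf\|_2^2+\frac14S_{l+1}+\frac{D_{k_l}}b\Big(1+\frac32S_{l+1}\Big).\tag{6}$$
We have $S_J\le V$, and $D_{k_l}/b\le M_l/(8\bar n)$ for $l\ge1$. Downward induction gives
$$S_l\le2V\prod_{i=l}^{J-1}\max(1,M_i/\bar n)\qquad(1\le l\le J).$$
The sequence $(M_i)_{i\ge1}$ is nonincreasing. So the product is at most $M_1\cdots M_m/\bar n^m$ for some $m\ge0$, which is at most $\bar n/M_0$ by (1). Thus $S_l\lessapprox\bar n/M_0$.

**Step 3: pointwise variance.** Fix $x$. Put $\psi_0=\mathcal K_{k_0}(x,\cdot)$ and $\psi_{l+1}=-\Pi^{l+1}((\rho-1)\psi_l)$. These functions are deterministic, and $\|\psi_l\|_2^2\le D_{k_0}$. Unrolling (4) gives
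$$h_0(x)-\mathbb Eh_0(x)=\sum_{l=0}^{J-1}\langle\psi_l,\Delta_l\rangle,$$
and the summands are uncorrelated.

Lemma A.1 gives $\|\psi_l\|_4\lessapprox\|\psi_l\|_2$ and $\|e_{l+1}\|_4\le\|f\|_\infty+\|h_{l+1}\|_4\lessapprox1+\|e_{l+1}\|_2$. By (5) and Cauchy–Schwarz, each summand has variance $\lessapprox D_{k_0}(1+S_{l+1})/b\lessapprox\epsilon^2$. Combining this with Step 1,
$$\sigma^2:=\sup_x\mathbb E\big(h_0(x)-\Pi^0f(x)\big)^2\lessapprox\epsilon^2 .$$

**Step 4: the median.** Fix $x$. By the Chebyshev and Hoeffding inequalities, the median is within $2\sigma$ of $\Pi^0f(x)$ except with probability $e^{-d^2/4}$.

With probability $1-o(1)$, all copies satisfy $\|h_0-\Pi^0f\|_2\le1$. The functions $h_0-\Pi^0f$ are then $k_0\sqrt{D_{k_0}}$-Lipschitz, and so is their median. Take a net of mesh $\epsilon/(k_0\sqrt{D_{k_0}})$ with $e^{O(d\Lambda)}=e^{o(d^2)}$ points. A union bound gives $\|\hat f-f\|_\infty\lessapprox\epsilon$ with probability $1-o(1)$.

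The algorithm uses $(2d^2+1)Jb\approx\bar n$ samples. Finally, run it with target $\epsilon^{1+\eta}$ for a small constant $\eta>0$. The error is then eventually below $\epsilon$, and $\bar n$ grows by a factor of at most $\epsilon^{-\eta(2+2/\alpha)/\alpha}\le\epsilon^{-\theta/2}$. ∎

**Remark A.2.** Take $b=\lceil8M_0\rceil$. If every $k_l$ is set to $k_0$ and $J$ is a large multiple of $\Lambda$, then (6) gives $S_0\lessapprox\epsilon^2$. This is the claim about $L_2$-recovery. If $\rho$ is known, take $J=1$ and replace $y_i$ by $y_i/\rho(x_i)$. Then $\mathbb Eh_0=\Pi^0f$, and Steps 3 and 4 give $L_\infty$-error $\lessapprox\epsilon$.

### A.3 Proof of Theorem 5.1

**Step 1: the length of the chain.** Write
$$n_m=(M_0\cdots M_m)^{\frac1{m+1}}=M_0^{\frac1\alpha-\frac{1/\alpha-1}{m+1}}\,\gamma^{m/\alpha}.$$
This formula shows that $\bar n\le\epsilon^{-\theta/2}\max_{m\le m_0}n_m$ for a constant $m_0=m_0(\alpha,\theta)$. Let $m\le m_0$ attain this maximum, and pass to a subsequence on which $m$ is constant. Extra samples can be ignored, so it suffices to treat $n=\lfloor\epsilon^{\theta/2}n_m\rfloor$.

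If $m\ge1$, then $n_m\ge n_{m-1}$ implies $M_m\ge n_m\ge M_0$. Hence
$$n\le\epsilon^{\theta/2}M_l\quad(1\le l\le m),\qquad n^{m+1}\le\epsilon^{\theta/2}M_0M_1\cdots M_m.\tag{7}$$

**Step 2: the spike.** Let $k$ be the largest odd degree with $a:=N_k^{-\alpha/2}\ge d\epsilon$. Then $a\approx\epsilon$. Define
$$\xi=\Pi_kf(u)/a\sim\mathcal N(0,1),\qquad s(x)=\xi aP_k(u^\top x).$$
By (2), $f-s$ is independent of $\xi$. We condition on $|\xi|$ and assume $d^{-1/2}\le|\xi|\le d$, which holds with probability $1-o(1)$. All estimates below are uniform over this range.

Put $r=d\,a\,t_k\approx M_0^{-1/2}$. By Lemma A.1(c), $|s|\le r$ outside a set of measure $e^{-\omega(\Lambda)}$.

**Step 3: the density.** If $m=0$, take $\rho=1$ and $f_0=f-s$. Otherwise, recall that $\tau=\gamma/d^2$, and define
$$\beta_0=0,\qquad\beta_1=r/\tau,\qquad\beta_{l+1}=\beta_l/\tau-\beta_{l-1}.$$
By induction the sequence is increasing, and $\beta_l\le r\tau^{-l}\approx M_l^{-\alpha/2}$. For $\beta=(\beta_1,\dots,\beta_m)$ we have
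$$(\Sigma\beta)_l=0\quad(l<m),\qquad0\le(\Sigma\beta)_m\le r\tau^{-m}.\tag{8}$$

By Lemma A.1(a), we can choose distinct even degrees $j_1,\dots,j_m$ with $N_{j_l}^{-\alpha/2}\ge r\tau^{-l}$ and $N_{j_l}\approx M_l$. Splitting each of these components of $f$ into two independent Gaussian parts, we write
$$f=s+\beta^\top z+f_0,\qquad z_l=g_l^\top\phi_{j_l}.$$
Here $g=(g_1,\dots,g_m)$ has the standard Gaussian law $\pi$, and $\xi,g,f_0$ are independent.

Let $\mu_1(x)$ be $-s(x)/\beta_1$ clipped to $[-\tau,\tau]$, and define $\rho$ by (3). As functions of $x$, $z$ is even and $\mu$ is odd. Moreover,
$$(f-f_0)(x)=\beta^\top\big(z(x)-\mu(x)\big)\qquad\text{whenever }|s(x)|\le r.\tag{9}$$

**Step 4: the sign of $\xi$ is hidden.** Reveal $f_0$ to the learner. The data are then $X=(x_i)_i$ and $Y=(y_i-f_0(x_i))_i$. We claim that their laws under $\xi$ and $-\xi$ are at total variation distance $o(1)$.

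If $m=0$, the KL divergence is $2n\|s\|_2^2\lessapprox n/M_0$, which tends to zero by (7).

Suppose $m\ge1$. The map $(\xi,g)\mapsto(-\xi,-g)$ preserves $\rho$ and negates $f-f_0$. So it suffices to show, for fixed $\xi$, that $(X,Y)$ and $(X,-Y)$ are at distance $o(1)$. Define
$$B=\int\mu_1^2\,\phi_{j_1}\phi_{j_1}^\top,\qquad\pi'\propto e^{-\frac n2g_1^\top Bg_1}\,\pi,\qquad\tilde\pi\propto Z(g)^n\,\pi'.$$
The claim follows from the next two lemmas, which are proved below.

**Lemma A.3.** *The measure $\tilde\pi$ is even and satisfies the hypothesis of Theorem 3.3. Moreover, $\mathrm{TV}(\pi,\tilde\pi)=o(1)$.*

**Lemma A.4.** *If $g$ is drawn from $\tilde\pi$, then $\mathrm{TV}\big((X,Y),(X,-Y)\big)=o(1)$.*

**Step 5: conclusion.** We have $f(u)-f_0(u)=\xi a+\beta^\top z(u)$ and $|\xi a|\ge\sqrt d\,\epsilon$. The second term is absent if $m=0$. Otherwise $|\beta|\lessapprox M_m^{-\alpha/2}\le M_0^{-\alpha/2}=\epsilon^{1+\alpha}$, so $|\beta^\top z(u)|\le\epsilon$ with probability $1-o(1)$.

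On this event, an estimate with $|\hat f(u)-f(u)|\le\epsilon$ determines the sign of $\xi$. By Step 4, its success probability is at most $1/2+o(1)$. ∎

### A.4 Proof of Lemma A.3

Let $N=\min_lN_{j_l}$. By (7), $n/N\lessapprox\epsilon^{\theta/2}$. We have $\tilde\pi\propto e^W\pi$, where
$$W=n\ln Z-\tfrac n2g_1^\top Bg_1.$$

For large $d$, the first two derivatives of $\bar R_x$ have norm at most $1$, and $Z\ge1/2$. By (2), a unit change in $g$ changes $z$ by at most $N^{-1/2}$ in $L_2$. Hence
$$|\nabla Z|\le N^{-1/2},\qquad\|\nabla^2Z\|\le1/N,\qquad\|B\|\le1/N_{j_1}.$$
It follows that $\|\nabla^2W\|\le7n/N\le1/2$.

Since $\mu$ is odd, $\bar R_{-x}(w)=\bar R_x(-w)$. Since $z$ is even, averaging over $x$ and $-x$ gives
$$Z=\int R^{\rm e}_x(z(x))\,dx,\qquad R_x^{\rm e}(w)=\tfrac12\big(\bar R_x(w)+\bar R_x(-w)\big).$$
So $Z$, and therefore $\tilde\pi$, is even in $g$.

By Theorem 3.3 and Pinsker's inequality, it remains to show that $\mathbb E_\pi|\nabla W|^2\to0$. Regard $Bg_1$ as a vector supported on the first block. Then
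$$\nabla W/n=(Z^{-1}-1)\nabla Z+(\nabla Z-Bg_1).$$

**The first term.** We have $|\bar R_x(w)-R_x(w)|\le(1+R_x(w))\,\mathbb 1[|w|>\sqrt d]$. Gaussian tail bounds therefore give $|\mathbb E_\pi Z-1|\le e^{-\Omega(d)}$. The Gaussian Poincaré inequality gives $\mathrm{Var}_\pi Z\le1/N$. So the first term has mean square $O(N^{-2})$.

**The second term.** The map $\nabla R_x^{\rm e}$ is odd and bounded by $1$. Its Hermite expansion is therefore
$$\nabla R^{\rm e}_x(w)=A_xw+H_x(w),$$
where $H_x$ contains only degrees at least $3$ and has Gaussian $L_2$-norm at most $1$. Gaussian integration by parts gives
$$A_x=\mathbb E_{w\sim\mathcal N(0,I)}\big[(ww^\top-I)\bar R_x(w)\big]=\Sigma-I+\mu(x)\mu(x)^\top+O(e^{-\Omega(d)}).$$
Block $l$ of $\nabla Z$ equals
$$\int\phi_{j_l}(x)\,\big(A_xz(x)\big)_l\,dx+\int\phi_{j_l}(x)\,H_{x,l}(z(x))\,dx.$$

Consider the first integral. The matrix $\Sigma-I$ has zero diagonal, and the degrees $j_l$ are distinct. By (2), it contributes nothing. The matrix $\mu\mu^\top$ contributes exactly $Bg_1$. The error term has mean square $e^{-\Omega(d)}$.

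For the second integral, note that $z(x)$ and $z(x')$ are standard Gaussian vectors. Their cross-covariance is diagonal, with entries $P_{j_i}(x^\top x')$. Mehler's formula gives
$$\big|\mathbb E\,H_{x,l}(z(x))\,H_{x',l}(z(x'))\big|\le\max_i|P_{j_i}(x^\top x')|^3.$$
By (2) and Lemma A.1(b), the second integral has mean square at most
$$\sum_i\iint P_{j_i}(x^\top x')^4\,dx\,dx'\lessapprox N^{-2}.$$

Altogether, $\mathbb E_\pi|\nabla W|^2\lessapprox n^2/N^2\lessapprox\epsilon^\theta$, which tends to zero. ∎

### A.5 Proof of Lemma A.4

Let $Q$ be the joint law of $(g,X)$ when $g\sim\tilde\pi$. The factor $Z^n$ cancels, so $Q$ has density proportional to $\pi'(g)\prod_i\bar R_{x_i}(z(x_i))$.

For fixed $X$, let $\mathbf z_l=(z_l(x_i))_i\in\mathbb R^n$, let $\mathbf z=(\mathbf z_1,\dots,\mathbf z_m)$, and define $\boldsymbol\mu$ in the same way. Under $\pi'$, the $\mathbf z_l$ are independent centered Gaussian vectors. Call their covariances $G_l$.

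For $l\ge2$, $G_l$ is the Gram matrix $(P_{j_l}(x_i^\top x_{i'}))_{i,i'}$. Since $g_1$ has covariance $(I+nB)^{-1}$, the matrix $G_1$ lies between $1-n/N_{j_1}$ and $1$ times the corresponding Gram matrix.

**Step 1: typical inputs.** There are numbers $\delta_l\approx\sqrt{n/M_l}$ such that, with $Q$-probability $1-o(1)$:

- (i) $|s(x_i)|\le r$ for all $i$;
- (ii) $F_l:=G_l^{-1}-I$ satisfies $\|F_l\|\le\delta_l$ for all $l$;
- (iii) $Q\big(\max_i|z(x_i)|>\sqrt d/2\ \big|\ X\big)\le n^{-2}$.

Note that $\delta_l\to0$ by (7). Given $g$, the inputs are i.i.d. with density at most $2$, and (i) follows.

For (ii), generate the inputs by rejection sampling. With probability $1-o(1)$, they form a subset of $4n$ independent uniform points. By Lemma A.1(c) and Theorem 3.2, the degree-$j_l$ Gram matrix $G$ of those points has $\mathbb E\|G-I\|\lessapprox\sqrt{n/M_l}$. Markov's inequality, at the cost of a factor $d$, and passage to a principal submatrix give (ii).

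For (iii), Lemma A.3 shows that each $z_l(x)$ is a centered $1$-Lipschitz function under $\tilde\pi$. By Theorem 3.3,
$$Q\big(\max_i|z(x_i)|>\sqrt d/2\big)\le2n\sup_x\tilde\pi\big(|z(x)|>\sqrt d/2\big)=e^{-\Omega(d)}.$$
Markov's inequality gives (iii). From now on, fix $X$ satisfying (i)–(iii).

**Step 2: the conditional law is nearly Gaussian.** Let $F=\mathrm{diag}(F_1,\dots,F_m)$ and $\boldsymbol\Sigma=\Sigma\otimes I_n$. Replacing $\bar R$ by $R$ in the conditional density of $\mathbf z$ gives the Gaussian measure
$$\nu(d\mathbf z)\propto\exp\Big(-\tfrac12\mathbf z^\top F\mathbf z-\tfrac12(\mathbf z-\boldsymbol\mu)^\top\boldsymbol\Sigma^{-1}(\mathbf z-\boldsymbol\mu)\Big)d\mathbf z.$$
Its covariance is at most $2I$, and its mean $\mathbf w$ solves
$$\mathbf w+\boldsymbol\Sigma F\mathbf w=\boldsymbol\mu.\tag{10}$$
In particular $|\mathbf w|\le2|\boldsymbol\mu|\le\sqrt n$, so $\mathbb E_\nu|\mathbf z|^2=O(n)$.

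The measures $\nu$ and $Q(\cdot\mid X)$ are proportional on the convex set $\mathcal B=\{\mathbf z:\max_i|z(x_i)|\le\sqrt d\}$. Put $\Psi(t)=\nu(t\mathcal B)$. Property (iii) gives $\Psi(1/2)\ge(1-n^{-2})\Psi(1)$. By the Prékopa–Leindler inequality $\Psi$ is log-concave, so
$$\Psi(n)\le(1-n^{-2})^{-2n}\,\Psi(1).$$
Markov's inequality gives $\Psi(n)\ge1-O(1/n)$, and hence $\Psi(1)\ge1-O(1/n)$. Both measures thus give mass $1-O(1/n)$ to $\mathcal B$. Their total variation distance is $O(1/n)$.

**Step 3: decay along the chain.** Block $l$ of (10) reads
$$\mathbf w_l+F_l\mathbf w_l-\tau F_{l-1}\mathbf w_{l-1}-\tau F_{l+1}\mathbf w_{l+1}=\boldsymbol\mu_l,$$
where terms with index $0$ or $m+1$ are absent. Here $\boldsymbol\mu_l=0$ for $l\ge2$, and $|\boldsymbol\mu_1|\le\tau\sqrt n$. Since $\tau,\delta_l\le1/4$, downward induction from $l=m$ gives
$$|\mathbf w_l|\le2\tau\delta_{l-1}|\mathbf w_{l-1}|\quad(l\ge2),\qquad|\mathbf w_1|\le2\tau\sqrt n.\tag{11}$$

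By (i) and (9), $Y=\sum_l\beta_l(\mathbf z_l-\boldsymbol\mu_l)+\zeta$. When $\mathbf z\sim\nu$, this vector is Gaussian with covariance at least $I$. By (10) and (8), its mean is
$$\bar Y=-\sum_l(\Sigma\beta)_lF_l\mathbf w_l=-(\Sigma\beta)_mF_m\mathbf w_m.$$
Eqs. (8), (11) and (7) now give
$$|\bar Y|\le2^mr\sqrt n\prod_{l=1}^m\delta_l\approx\Big(\frac{n^{m+1}}{M_0M_1\cdots M_m}\Big)^{1/2}\le\epsilon^{\theta/4}.$$
So $Y$ and $-Y$ are Gaussian vectors with the same covariance, at total variation distance at most $|\bar Y|=o(1)$. Combining this with Steps 1 and 2 proves the lemma. ∎

### A.6 Proof of Theorem 5.2

The field has pointwise variance $1/(2d)$. By the Funk–Hecke formula, $v_k$ is the square of the $k$-th normalized Legendre coefficient of ReLU. Lemmas C.1 and C.2 of Dong and Ma (2023) give $v_k=0$ for odd $k\ge3$, and
$$v_k=\Theta\big(d^{1/2}k^{-5/2}(k+d)^{-3/2}\big)\qquad\text{for even }k\ge4.$$
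Bernstein's inequality and a net of mesh $1/(2k)$ give, for $k\ge2$,
$$\mathbb E\|\Pi_kf\|_\infty=O\big(\sqrt{v_kd\ln k}\big)=O\big(k^{-5/4}\sqrt{\ln k}\big).\tag{12}$$

**Part 1.** By (12), there is a degree $k$ depending only on $\epsilon$ with $\mathbb E\|f-\Pi_{\le k}f\|_\infty\le\epsilon/20$. The estimator $\hat f=\frac1n\sum_iy_i\mathcal K_k(x_i,\cdot)$ satisfies
$$\mathbb E\|\hat f-\Pi_{\le k}f\|_\infty^2\le D_k\,\mathbb E\|\hat f-\Pi_{\le k}f\|_2^2\le2D_k^2/n.$$
By Markov's inequality, $n=O(D_k^2/\epsilon^2)=\mathrm{poly}(d)$ samples suffice.

**Part 2, Step 1: the instance.** Fix an even $k\ge4(A+4)/\theta$, and let $j\in\{d,d+1\}$ be even. Write $f=ah+\beta z+f_0$, where $h$ and $z$ are the components of degrees $k$ and $j$, scaled to unit variance. Then
$$a=\Theta(d^{-1/2}),\qquad\beta=\Theta(d^{-7/4}),\qquad N_j\ge2^{d-2}.$$

Laplace's formula states that $P_k(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\omega)^k$, where $\omega$ is a coordinate of a uniform point on $\mathbb S^{d-2}$. It implies that $P_k(t)\to t^k$ uniformly on $[-1,1]$, and that $|P_k(t)|=O((t^2+1/d)^{k/2})$.

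Choose a set $U$ of $\lfloor e^{d/20}\rfloor$ unit vectors whose pairwise inner products are at most $1/2$ in absolute value; random vectors have this property. For large $d$, $|P_k(u^\top u')|\le1/2$ for distinct $u,u'\in U$. By Sudakov's inequality and Gaussian concentration, $\max_Uh\ge T:=c\sqrt d$ with probability $1-o(1)$, for an absolute constant $c>0$.

Let $u^\star$ maximize $h$ on $U$, and put
$$h'=h-TP_k(u^{\star\top}\cdot),\qquad s=a(h-h').$$
Since $aT=\Theta(1)$, we can fix a constant $\epsilon>0$ with $\epsilon\le aT/5$ for all large $d$. Define $\rho$ by (3), with $m=1$, $\gamma=d^{-A}$, and $\mu_1$ equal to $-s/\beta$ clipped to $[-\tau,\tau]$.

If $|u^{\star\top}x|\le d^{-\theta/4}$, then $|s(x)|=O(d^{-A-4})\le\beta\tau$. So clipping occurs on a set of measure at most $2\exp(-d^{1-\theta/2}/2)=o(1/n)$, where $n=\lfloor\exp(d^{1-\theta})\rfloor$.

**Step 2: the data depend on $h$ essentially only through $h'$.** Condition on $h$ and $f_0$. Generate the inputs by accepting uniform points $x$ with probability $\bar R_x(z(x))/2$. With probability $1-o(1)$, $4n$ proposals suffice.

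Given the proposals, the values of $z$ at them are Gaussian with a covariance $G$ satisfying $\mathbb E\|G-I\|_F^2\le16n^2/N_j=o(1)$. We may therefore replace these values by independent standard Gaussians, at a cost of $o(1)$ in total variation.

The accepted pairs $(x_i,z_i)$ are then i.i.d. Each is within $e^{-\Omega(d)}$ in total variation of the law in which $x_i$ is uniform and $z_i\sim\mathcal N(\mu_1(x_i),1)$. With probability $1-o(1)$, no clipping occurs at any $x_i$. So the data are within $o(1)$ in total variation of
$$x_i\text{ uniform},\qquad y_i=ah'(x_i)+f_0(x_i)+\mathcal N(0,1+\beta^2).\tag{13}$$

**Step 3: the peak cannot be located.** Let $\hat u$ maximize $\hat f-f_0-ah'$ on $U$. By (12), $\|\beta z\|_\infty=o(1)$ in probability. The function $s$ equals $aT$ at $u^\star$ and is at most $aT/2$ elsewhere on $U$. Hence $\|\hat f-f\|_\infty\le\epsilon$ implies $\hat u=u^\star$, outside an event of probability $o(1)$.

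Under (13), $\hat u$ is a function of $h'$ and independent randomness. Write $h=g^\top\phi_k$, and let $q_u(g')$ be the probability that $\hat u=u$ when $h'=g'^\top\phi_k$. Then $\sum_uq_u=1$. Let $\varphi$ be the standard Gaussian density. Substituting $g=g'+T\phi_k(u)$ gives
$$\Pr\big(\hat u=u^\star,\ h(u^\star)\ge T\big)\le\sum_{u\in U}\int_{g'^\top\phi_k(u)\ge0}q_u(g')\,\varphi\big(g'+T\phi_k(u)\big)\,dg'\le e^{-T^2/2}\int\sum_{u\in U}q_u\,\varphi=e^{-T^2/2}.$$
Adding the $o(1)$ errors from the previous steps gives $\Pr(\|\hat f-f\|_\infty\le\epsilon)=o(1)$. ∎
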